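\documentclass[11pt]{llncs}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{An approximate Dilworth theorem for\\ generalized reachability games with singleton targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a game on a graph, Eve wants to visit each of $k$ given vertices.
Fijalkow and Horn characterized the games where she can do so in a single run.
We ask how many runs she needs when she may restart the play.
Without an opponent, the answer is Dilworth's theorem.
We prove a two-player version.
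Assume that each target can be forced on its own, and let $w$ be the largest number of targets
such that, from any one of them, the opponent can avoid all the others.
Then the optimal number of runs lies between $w$ and $w(1+\ln(k/w))$,
and we determine its largest possible value for all $k$ and $w$.
A polynomial-time strategy achieves the upper bound, so it is within a factor $1+\ln k$ of the optimum.
Yet the optimum itself is $\coNP$-hard to approximate within $k^{1-\varepsilon}$,
and deciding whether eight runs suffice is $\PSPACE$-complete.
We also prove a lower bound on memory, and give a randomized strategy
with expected ratio $O(\sqrt{k})$ for closed tours under arbitrary non-negative edge costs.
\end{abstract}

\section{Introduction}

\medskip\noindent{\bf Games and tests.}
Testing a non-deterministic system is a game on its transition graph~\cite{Yan04}.
The tester, Eve, chooses the inputs, and her opponent, Adam, resolves the choices she does not control.
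A basic requirement is that some given states be exercised at least once.
Usually no single execution does this, and the system has to be reinitialized.
The tester then faces two questions: how many executions are needed, and how should she conduct them?

\medskip\noindent{\bf Singleton targets.}
For one execution this is a generalized reachability game, in which Eve must visit each of $k$ target sets.
Fijalkow and Horn~\cite{FH10} proved these games $\PSPACE$-complete,
and found that the case of singleton targets is polynomial:
provided each target can be forced, Eve wins if and only if the targets form a chain
for the relation ``from $t$, Eve can force a visit to $t'$''.
Later work studies how many targets can be visited when not all of them can,
in one execution~\cite{CAM08,BHP25,BFH26} or with unlimited restarts~\cite{CAM08},
and shows this to be hard.
Kupferman and Shenwald~\cite{KS26} study games where several agents share a set of objectives.
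To our knowledge, no min-max relation and no non-trivial approximation guarantee
was known for the number of executions against an opponent.

\medskip\noindent{\bf Dilworth's theorem.}
Without an opponent, the least number of paths visiting all targets equals
the largest number of pairwise unreachable targets.
This is Dilworth's theorem~\cite{Dil50}, applied to testing by Ntafos and Hakimi~\cite{NH79}.
The theorem of Fijalkow and Horn can be read as its case of width one, for two players.
We extend it to every width.
Covering the targets by chains is no longer the answer:
it can take $k$ executions where two are enough,
because Eve makes progress by forcing Adam to choose among several new targets.

\section{Definitions}

An \emph{arena} is a finite directed graph with $m$ edges,
in which every vertex has a successor and belongs either to Eve or to Adam.
A pebble starts on an initial vertex $v_0$, and the owner of the current vertex moves it along an edge.
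A strategy chooses these moves from the whole history.
Unless stated otherwise, strategies are deterministic.

For a set $S$ of vertices, the \emph{attractor} $\Attr(S)$ is the set of vertices from which Eve can force a visit to $S$.
We use the following standard facts.
We have $S \subseteq \Attr(S)$ and $\Attr(\emptyset) = \emptyset$,
and $S \subseteq \Attr(S')$ implies $\Attr(S) \subseteq \Attr(S')$.
From outside $\Attr(S)$, Adam can avoid $S$ forever.
In time $O(m)$ one can compute $\Attr(S)$, with a memoryless strategy that reaches $S$ from it without repeating a vertex.

\medskip\noindent{\bf Games with restarts.}
A \emph{game} $\G$ consists of an arena and a set $T$ of $k \geq 1$ vertices, the \emph{targets}.
Before any move, Eve may \emph{restart}, which puts the pebble back on $v_0$.
Restarts cut a play into \emph{runs}.
A target is \emph{fresh} if no run has visited it so far.
We denote by $r(\G)$ the least $r$ such that Eve can ensure that all targets are visited within the first $r$ runs.
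(An edge can be made a target by subdividing it.)

If $v_0 \notin \Attr(\set{t})$ for some target $t$, then no number of runs is enough.
\emph{We assume throughout that $v_0 \in \Attr(\set{t})$ for all $t \in T$}, so that $r(\G) \leq k$.

A \emph{polynomial-time strategy} is an algorithm that reads a game and plays it for Eve until all targets are visited,
with total running time polynomial in the size of the game.
A strategy has \emph{$M$ memory states} if its decisions, restarts included, depend only on the current vertex
and on the state of an $M$-state automaton reading the moves and restarts.

\medskip\noindent{\bf Width.}
A set $A \subseteq T$ is \emph{independent} if
$$a \notin \Attr(A \setminus \set{a}) \quad \text{for all } a \in A.$$
The \emph{width} $w(\G)$ is the largest size of an independent set.
When Eve owns all vertices, the independent sets are the antichains for reachability,
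and Dilworth's theorem states that $r(\G) = w(\G)$.
With two players, independence is stronger than pairwise independence.

\medskip\noindent{\bf Games given by rules.}
We describe our examples by a set $T$ and by \emph{rules} $t \to S$, where $t \in T$ and $\emptyset \neq S \subseteq T$.
The arena is as follows.
Eve owns $v_0$, which has an edge to every target and no incoming edge.
She also owns the targets, each of which has a loop.
Each rule $t \to S$ adds a vertex of Adam, with an edge from $t$ and edges to all elements of $S$.
Thus Eve \emph{starts} each run at a target of her choice.
At $t$ she may \emph{offer} a set $S$ such that $t \to S$, and Adam \emph{picks} the next target in $S$.

\begin{example}
\label{ex:pairs}
Take $k \geq 2$ and the rules $t \to \set{u,u'}$, for all $t$ and all $u \neq u'$.
From no target can Eve force another given target, so a cover by chains needs $k$ chains.
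However, she can keep offering two fresh targets until only one is left, and visit that one in a second run.
Here $r(\G) = w(\G) = 2$.
\end{example}

\medskip\noindent{\bf Contributions.}
For $w \geq 1$, define
$$R(0,w) = 0, \qquad R(k,w) = 1 + R\big(k - \lceil k/w \rceil,\, w\big) \quad \text{for } k \geq 1.$$
All our results concern singleton targets, under the assumption made above.
\begin{itemize}
\item Every game with $k$ targets and width $w$ satisfies
$$w \ \leq\ r(\G) \ \leq\ R(k,w) \ \leq\ w\,\big(1 + \ln (k/w)\big),$$
and the value $R(k,w)$ is attained for all $k \geq w \geq 1$.
A polynomial-time strategy uses at most $R(k,w)$ runs, hence at most $(1+\ln k) \cdot r(\G)$.

\item This strategy has $2^{O(k)}$ memory states.
On some games, every strategy within a factor $\alpha$ of the optimum needs
$2^{\Omega(k/(\alpha \log k)^2)}-1$ states.

\item Deciding whether $r(\G) \leq 8$ is $\PSPACE$-complete,
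and approximating $r(\G)$ within $k^{1-\varepsilon}$ is $\coNP$-hard.
So Eve can efficiently play almost optimally, although it is hard to estimate how well she will do.

\item When edges have non-negative costs and Eve can force a closed tour of the targets,
a randomized polynomial-time strategy has expected cost $O(\sqrt{k})$ times the optimal worst-case cost.
\end{itemize}

\medskip\noindent{\bf Outline.}
Section~\ref{sec:runs} relates the number of runs to the width and discusses memory.
Section~\ref{sec:complexity} contains the hardness results.
Section~\ref{sec:costs} deals with costs.

\section{The number of runs}
\label{sec:runs}

We first bound the number of runs from both sides in terms of the width.
We then show that the upper bound cannot be improved, and that staying close to the optimum requires a large memory.

\subsection{An approximate Dilworth theorem}

\begin{lemma}[Independent sets]
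\label{lem:lower}
If $A$ is independent, then Adam can ensure that each run visits at most one element of $A$.
In particular $w(\G) \leq r(\G)$.
\end{lemma}

\begin{proof}
In each run, Adam plays arbitrarily until some $a \in A$ is visited.
As $a \notin \Attr(A \setminus \set{a})$, he can avoid $A \setminus \set{a}$ for the rest of that run.
\qed
\end{proof}

This strategy only looks at the current run.
Hence the bound remains true if Eve has several pebbles and interleaves their moves as she likes.

For the upper bound we peel off independent sets one at a time,
as in Mirsky's dual of Dilworth's theorem~\cite{Mir71}.
The role of the maximal elements is played by a minimal set whose attractor contains everything that remains.

\begin{lemma}[Layers]
\label{lem:layers}
Every non-empty $X \subseteq T$ can be partitioned, in time $O(k^2 m)$,
into non-empty independent sets $L_1,\ldots,L_h$ such that $L_{j+1} \subseteq \Attr(L_j)$ for all $j < h$.
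Eve can then visit $h$ distinct elements of $X$ in one run.
\end{lemma}

\begin{proof}
Start with $L = X$.
Consider each $t \in X$ once, and remove it from $L$ if $t \in \Attr(L \setminus \set{t})$.
A removal does not change $\Attr(L)$, so the final set $L_1$ satisfies $X \subseteq \Attr(L_1)$.
In particular it is not empty.
Each $t \in L_1$ was found outside $\Attr(L \setminus \set{t})$ for some $L \supseteq L_1$, so $L_1$ is independent.
Continue with $X \setminus L_1$.
There are at most $k$ layers, and each takes at most $k$ attractor computations.

By our standing assumption, Eve can force a visit to $L_h$ from $v_0$.
Whichever element of $L_h$ is reached, she can force a visit to $L_{h-1}$ from there, and so on down to $L_1$.
The layers are disjoint, so these $h$ visits are to distinct targets.
\qed
\end{proof}

\begin{theorem}[Runs and width]
\label{thm:main}
Let $\G$ have $k$ singleton targets, each of which can be forced from $v_0$, and let $w$ be its width. Then
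$$w \ \leq\ r(\G) \ \leq\ R(k,w) \ \leq\ w\,\big(1 + \ln (k/w)\big).$$
There is a polynomial-time strategy that uses at most $R(k,w)$ runs on every such game,
and therefore at most $(1+\ln k) \cdot r(\G)$ runs.
\end{theorem}

\begin{proof}
The first inequality is Lemma~\ref{lem:lower}.
Before each run, Eve applies Lemma~\ref{lem:layers} to the set of fresh targets.
She visits one target in each layer and then restarts.
This is a polynomial-time strategy, and it does not need to know $w$.

Every layer has at most $w$ elements.
So if $x$ targets are fresh before a run, there are at least $\lceil x/w \rceil$ layers, and at most
$$x - \lceil x/w \rceil = \lfloor x\,(1 - 1/w) \rfloor$$
targets are fresh after it.
This quantity is non-decreasing in $x$, so no target is fresh after $R(k,w)$ runs.

The last inequality is the usual estimate for greedy covering~\cite{Joh74}.
Consider the sum $\sum_{j=1}^{x} 1/\lceil j/w \rceil$.
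Replacing $x$ by $x - \lceil x/w \rceil$ removes $\lceil x/w \rceil$ terms, each at least $1/\lceil x/w \rceil$,
so it lowers the sum by at least $1$. Hence
$$R(k,w) \ \leq\ \sum_{j=1}^{k} \frac{1}{\lceil j/w \rceil} \ \leq\ w + \sum_{j=w+1}^{k} \frac{w}{j} \ \leq\ w + w \ln(k/w).$$
\qed
\end{proof}

Since $R(k,1) = 1$, one run suffices if and only if the width is $1$.
This is the characterization of~\cite{FH10}.

The strategy also justifies the number of runs it has used.
Let $A$ be the largest layer computed during a play.
The proof shows that this play has at most $|A|\,(1+\ln k)$ runs.
The independence of $A$, which is easily checked, shows that no strategy can guarantee fewer than $|A|$.

\subsection{A matching lower bound}

The game with $w$ targets and no rules has $r(\G) = w$.
For the other extreme, let the \emph{ladder} $\mathcal{L}_{k,w}$ have targets $1,\ldots,k$,
and a rule $t \to S$ whenever $S$ consists of $w$ targets larger than $t$.

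\begin{theorem}[Exact worst case]
\label{thm:tight}
For all $k \geq w \geq 1$, the ladder $\mathcal{L}_{k,w}$ has width $w$ and requires exactly $R(k,w)$ runs.
\end{theorem}

\begin{proof}
Among $w+1$ targets, the smallest can offer the set of the others, so the width is at most $w$.
Every offer has $w$ elements, so from any target Adam can avoid any $w-1$ other targets.
Hence the width is exactly $w$.

Adam answers an offer as follows.
If it contains a target that is not fresh, he picks such a target.
Otherwise he picks its largest element.

Consider a run before which $x \geq 1$ targets are fresh.
When the pebble goes from a target $t$ to a fresh target $u$, the interval $(t,u]$ contains at least $w$ fresh targets.
These intervals are pairwise disjoint, and none contains the target at which the run starts.
So the run visits at most $1 + \lfloor (x-1)/w \rfloor$ fresh targets if it starts at a fresh one,
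and at most $\lfloor x/w \rfloor$ otherwise.
Both numbers are at most $\lceil x/w \rceil$.
As $x - \lceil x/w \rceil$ is non-decreasing in $x$, Eve needs $R(k,w)$ runs.
By Theorem~\ref{thm:main} this many suffice.
\qed
\end{proof}

For instance $R(k,2) = \lfloor \log_2 k \rfloor + 1$,
so with two players the number of runs is not bounded by any function of the width.
More generally, for $w \geq 2$ each step of the recursion multiplies $x+w-1$ by at least $1 - 1/w$.
This gives $R(k,w) \geq (w-1)\ln(k/w)$.

\subsection{Memory requirements}

When one run suffices, Eve wins with $k$ memory states~\cite{FH10}.
The strategy of Theorem~\ref{thm:main} stores the targets that were fresh before the current run,
those that are still fresh, and the index of a layer.
It thus has $2^{O(k)}$ states.
The exponent is optimal up to a polylogarithmic factor:

\begin{theorem}[Memory lower bound]
\label{thm:memory}
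If a strategy with $M$ memory states visits all targets of $\mathcal{L}_{k,2}$ within $\rho$ runs, then
$$\ln (M+1) \ \geq\ \frac{k}{16\,\rho^2}.$$
\end{theorem}

\begin{proof}
Let $q = \lfloor 2\sqrt{k \ln(M+1)} \rfloor + 1$, so that $q \leq 4 \sqrt{k \ln(M+1)}$.
It is enough to show that $k \leq \rho q$.
Assume that $k > \rho q$.

Let Adam answer each offer independently at random, picking the larger target with probability $p = q/(2k)$.
Suppose that the pebble is on $t$, and let $u = t+g$ with $g \geq 1$.
Then the current run misses $u$ with probability at least $p(1-p)^{g-1}$, as we see by induction on $g$.
If Eve makes no further offer, or if the smaller target of her next offer exceeds $u$, then $u$ is missed.
If this smaller target is $u$, then $u$ is missed with probability $p$.
If it is less than $u$, then Adam picks it with probability $1-p$, and the induction hypothesis applies.

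Now fix $q+1$ targets, with successive gaps $g_1,\ldots,g_q$, whose sum is at most $k$.
Since $(1-p)^{g-1} \geq 1 - pg$, one run visits them all with probability at most
\begin{equation}
\label{eq:prob}
\exp\Big(-\sum_{i=1}^{q} p\,(1 - p g_i)\Big) \ \leq\ e^{-pq + p^2 k} \ =\ e^{-q^2/(4k)} \ <\ \frac{1}{M+1}.
\end{equation}

For a memory state $\mu$, let $U_i(\mu)$ be the set of targets $t$ such that
some play consistent with the strategy begins its $i$-th run in state $\mu$ with $t$ fresh.
Then $U_1(\mu) = T$ for the initial state $\mu$, and $U_{\rho+1}(\mu) = \emptyset$ for every $\mu$.

A run begun in state $\mu$ depends only on $\mu$ and on Adam's answers.
It has $M+1$ possible outcomes.
If it ends with a restart that leads to state $\mu'$, then it has visited all of $U_i(\mu) \setminus U_{i+1}(\mu')$.
If it never ends, then it visits all of $U_i(\mu)$, because the strategy wins.
By~(\ref{eq:prob}) and a union bound, one of these $M+1$ sets has at most $q$ elements.
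So whenever $|U_i(\mu)| > q$, some $\mu'$ satisfies $|U_{i+1}(\mu')| \geq |U_i(\mu)| - q$.
Applying this $\rho$ times yields a state $\mu$ with $|U_{\rho+1}(\mu)| \geq k - \rho q > 0$, a contradiction.
\qed
\end{proof}

Taking $\rho = \alpha\,(\lfloor \log_2 k \rfloor + 1)$ gives the announced bound
for strategies within a factor $\alpha$ of the optimum.

\section{The complexity of counting runs}
\label{sec:complexity}

For one player the optimal number of runs can be computed in polynomial time.
For two players, one can decide in polynomial time whether it is $1$.
We show that these two facts have no common generalization, unless $\mathrm{P} = \PSPACE$.
We then turn to approximation.

\subsection{$\PSPACE$-completeness for eight runs}

We reduce from the evaluation of a quantified Boolean formula $Q_1 x_1 \ldots Q_n x_n\, \psi$,
where $\psi$ is a conjunction of clauses, each with three literals on three distinct variables.
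We list every clause twice, and regard the two copies as different clauses.

As in the reduction of~\cite{FH10}, the players choose the values of the variables in turn.
This happens in the first run.
Since a clause can no longer be a target, the later runs have to check it.
They will allow Eve to visit everything except one clause, with two further runs to finish that clause.
A few more targets prevent her from using the runs in any other way.

The targets are:
\begin{itemize}
\item an \emph{occurrence} for each literal of each clause; its \emph{level} is the index of its variable;
\item \emph{checkpoints} $d_0,\ldots,d_n$;
\item \emph{entries} $F = \set{f_1,\ldots,f_6}$, of which $f_4$, $f_5$ and $f_6$ are called \emph{strong};
\item three targets $z$, $a$ and $b$.
\end{itemize}
The \emph{lane} of a literal $\ell$ of $x_i$ lists the occurrences of $\ell$ in some order, followed by $d_i$.
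We write $\first(\ell)$ for its first element, and $o^+$ for the successor of an occurrence $o$ in its lane.
An occurrence $u$ \emph{follows} $o$ if it has a higher level or comes later in the same lane.
The rules, for $1 \leq i \leq n$, are:
\begin{enumerate}
\item[(1)] $d_{i-1} \to \set{\first(\ell), z}$ for both literals $\ell$ of $x_i$, if $x_i$ is existential;\\
$d_{i-1} \to \set{\first(x_i), \first(\neg x_i), z}$, if $x_i$ is universal;\\
$o \to \set{o^+, z}$ for every occurrence $o$.
\item[(2)] $d_{i-1} \to \set{d_i}$, \quad $z \to \set{a,b}$, \quad $a \to \set{d_1}$, \quad $a \to F$.
\item[(3)] For all occurrences $u,u'$ in different clauses:
$f \to \set{u,u'}$ for every entry $f$, and $o \to \set{u,u'}$ for every occurrence $o$ such that $u'$ follows $o$.
\item[(4)] $f \to \set{u}$ for every strong entry $f$ and every occurrence $u$.
\end{enumerate}

\begin{lemma}[Sweeping]
\label{lem:sweep}
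With three runs, each continued from some entry, Eve can ensure that all fresh occurrences belong to one clause.
\end{lemma}

\begin{proof}
The first run handles the occurrences of positive literals, which are totally ordered by ``follows''.
As long as the fresh ones are not all in one clause, Eve offers $\set{u,u'}$,
where $u$ is the first fresh one and $u'$ is the first fresh one outside the clause of $u$.
The first offer is made at an entry, so it is allowed.
If Adam picks $u$, both elements of the next offer follow $u$.
If he picks $u'$, the next offer consists of $u$ and an occurrence that follows $u'$.
So all offers are allowed by~(3), and each yields a fresh target.

The second run does the same for negative literals.
The fresh occurrences now lie in at most two clauses.
While both clauses contain one, the third run offers the fresh occurrence of lowest level in each.
If Adam picks $o$, the next offer contains another occurrence of the clause of $o$.
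It has a higher level than $o$, so the offer is allowed.
\qed
\end{proof}

\begin{lemma}[True formulas]
\label{lem:true}
If the formula is true, then eight runs suffice.
\end{lemma}

\begin{proof}
Eve starts the first run at $d_0$ and uses the rules~(1).
She chooses the lanes of existential variables according to a winning strategy for the formula.

Suppose that Adam picks $z$ at some point.
Eve then offers $\set{a,b}$, and starts the second run at the one he does not pick.
The run that visits $a$ goes on through $d_1,\ldots,d_n$ by~(2).
The other six runs start at $f_1,\ldots,f_6$, in this order.
The first three apply Lemma~\ref{lem:sweep}, leaving at most three fresh occurrences.
The last three visit these by~(4).

Suppose now that Adam never picks $z$.
Then the first run visits all checkpoints and an occurrence of every clause.
Eve starts the second run at $z$ and offers $\set{a,b}$, and starts the third at the one Adam does not pick.
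In the run that visits $a$ she offers $F$, and continues from the entry he picks.
The remaining five runs start at the other entries, in increasing order.
Thus six runs go through entries, and the last two of them go through strong ones.
The first three apply Lemma~\ref{lem:sweep}, leaving at most two fresh occurrences.
The last two visit these by~(4).
\qed
\end{proof}

\begin{lemma}[False formulas]
\label{lem:false}
If the formula is false, then eight runs do not suffice.
\end{lemma}

\begin{proof}
Adam obeys three conventions. His other choices are specified later.
\begin{itemize}
\item From $\set{a,b}$ he picks $a$ if $a$ has been visited and $b$ is fresh, and $b$ otherwise.
\item From $F$ he picks a visited entry if there is one, and $f_6$ otherwise.
\item From an offer of type~(1) he picks $z$ if and only if both $z$ and $b$ have been visited.
\end{itemize}
Suppose that all targets are visited within eight runs.

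\smallskip\noindent\emph{The order of the runs.}
Adam never picks one of the eight targets $d_0, z, a, f_1,\ldots,f_5$ while it is fresh.
So the eight runs start at exactly these targets, and the first visits to $b$ and to $f_6$ result from offers.

The first visit to $b$ comes from $z$, at a time when $a$ is fresh.
Until then Adam has never picked $z$.
So this happens in the run started at $z$, which visits only $z$ and $b$. Call it the $z$-run.
After it, Adam never picks $a$.
Hence $a$ is entered only once, at the start of a later run.
That run must offer $F$ while all entries are fresh, since otherwise $f_6$ is never visited.

Consequently each entry is entered exactly once, and the six runs through entries all come after the $z$-run,
beginning with the one through $f_6$.
Only the run started at $d_0$, the $d_0$-run, can precede the $z$-run.

After the $z$-run, every offer of type~(1) leads to $z$, and from there the pebble can only go to $b$.
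So the six runs through entries visit no checkpoint, and the $d_0$-run must visit them all.

\smallskip\noindent\emph{The $d_0$-run.}
If it comes after the $z$-run, it visits no occurrence.
Otherwise it is the first run, in which Adam plays as follows.
When the pebble leaves $d_{i-1}$, he records a value for $x_i$.
If $x_i$ is existential, this value makes true the literal whose lane Eve offers;
it is arbitrary if she offers $\set{d_i}$.
If $x_i$ is universal, the value is given by his winning strategy for the formula,
and if Eve uses~(1) he picks the lane of the true literal.
To an offer of type~(3) at an occurrence $o$, he answers with an occurrence that follows $o$.

In this run the pebble never moves backwards in the sequence $d_0$, level $1$, $d_1$, level $2$, and so on.
An offer of type~(3) that took it from level $i$ to a higher level would thus make it miss $d_i$.
So between two checkpoints it stays in one lane, and it only visits occurrences of true literals.
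The recorded assignment falsifies a clause, and both copies of this clause remain entirely fresh.

\smallskip\noindent\emph{The runs through entries.}
In either case, two clauses are entirely fresh when $f_6$ is entered.
An offer of type~(4) at $f_6$ touches at most one of them.
Let $C$ be one that it does not touch.
From now on Adam answers every offer of type~(3) outside $C$,
which is possible because its two elements lie in different clauses.
He answers every offer of type~(1) with $z$.
So occurrences of $C$ can only be visited by offers of type~(4) at $f_4$ and $f_5$.
There are at most two such offers, and $C$ has three occurrences. This is a contradiction.
\qed
\end{proof}

\begin{theorem}[Eight runs]
\label{thm:pspace}
Deciding whether a game with singleton targets satisfies $r(\G) \leq 8$ is $\PSPACE$-complete.
\end{theorem}

\begin{proof}
The game above has polynomially many rules, so Lemmas~\ref{lem:true} and~\ref{lem:false} give hardness.
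For membership, take eight copies of the arena, and let Eve decide before each move whether to go to $v_0$ in the next copy.
Each target becomes the set of its eight copies.
This is a generalized reachability game, and these are solvable in polynomial space~\cite{FH10}.
\qed
\end{proof}

Some loss in Theorem~\ref{thm:main} is therefore to be expected.

\begin{corollary}
Unless $\NP = \PSPACE$, no polynomial-time strategy always uses fewer than $\frac{9}{8}\, r(\G)$ runs.
\end{corollary}

\begin{proof}
Given such a strategy, $r(\G) > 8$ holds if and only if some play consistent with it uses more than eight runs.
This can be checked in $\NP$.
\qed
\end{proof}

\subsection{Approximating the number of runs}

The \emph{gap problem with factor $\alpha$} is the following promise problem:
given $\G$ and an integer $q$, accept if $r(\G) \leq q$ and reject if $r(\G) > \alpha q$.

\begin{theorem}[Approximation]
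\label{thm:gap}
For singleton targets, the gap problem with factor $1 + \ln k$ is in $\coNP$.
For every $0 < \varepsilon < 1$, the gap problem with factor $k^{1-\varepsilon}$ is $\coNP$-hard.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, there is an independent set of size $q+1$ if $r(\G) > (1+\ln k)\,q$,
and there is none if $r(\G) \leq q$.
This proves the first claim.

For the second, we use Zuckerman's theorem~\cite{Zuc07}: for every $\delta > 0$, it is $\NP$-hard to distinguish
the $k$-vertex graphs with clique number $\omega \geq k^{1-\delta}$ from those with $\omega \leq k^{\delta}$.
Given a graph, take its vertices as targets,
with the rules $t \to \set{u,u'}$ for all $t$ and all distinct non-adjacent $u,u'$.
No offer is contained in a clique, so cliques are independent sets of the game and $r(\G) \geq \omega$.
Conversely, Eve can offer two fresh non-adjacent targets until the fresh targets form a clique,
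and then spend one run on each of them. So $r(\G) \leq \omega + 1$.

Choose a positive rational $\delta \leq \varepsilon/3$ and set $q = \lfloor k^{\delta} \rfloor + 1$.
If $\omega \leq k^{\delta}$, then $r(\G) \leq q$.
If $\omega \geq k^{1-\delta}$ and $k$ is large enough, then $r(\G) > k^{1-\varepsilon} q$.
\qed
\end{proof}

There is no conflict with Theorem~\ref{thm:main}.
The strategy given there is easy to execute, but its worst play is hard to find.

\section{Costs on edges}
\label{sec:costs}

So far only restarts had a price.
We now give every edge a cost in $\N$, written in binary, and drop restarts, which edges of Eve can simulate.
A \emph{tour} is a path from $v_0$ back to $v_0$ that visits all targets.
Let $\opt$ be the least cost within which Eve can force a tour, and assume that it is finite.

For one player this is the asymmetric travelling salesman problem,
which admits a logarithmic~\cite{FGM82} and even a constant~\cite{STV20} approximation ratio.
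Those algorithms choose an order on the targets.
With two players, forcing the targets one after another can lose a factor $k/2$.
To see this, add to Example~\ref{ex:pairs} an edge of cost $1$ from each target to $v_0$, all other edges being free.
Layers give a sublinear ratio.

For $S \subseteq T$ and $\pi : S \to \N$, consider the game where Eve must eventually stop at some $u \in S$,
and pays the cost of the path plus $\pi(u)$.
She may pass through $S$ without stopping.
Let $D(v,S,\pi)$ be the value of this game from $v$.
It is a shortest-path game with non-negative costs,
so its values and optimal memoryless strategies can be computed in polynomial time~\cite{KBB08}.

Eve can force any target from $v_0$ at cost at most $\opt$.
She can also force $v_0$ from any target at cost at most $\opt$,
by resuming an optimal strategy from a first visit to that target.
So she can go from any target to any other at cost at most $2\,\opt$.
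The following lemma takes the place of Lemma~\ref{lem:lower}.

\begin{lemma}[Weighted lower bound]
\label{lem:weighted}
For every $A \subseteq T$ with $|A| \geq 2$ and every $\pi : A \to \N$,
$$\sum_{t \in A} \big( D(t, A \setminus \set{t}, \pi) - \pi(t) \big) \ \leq\ 3\,\opt.$$
\end{lemma}

\begin{proof}
Write $D_t$ for $D(t, A \setminus \set{t}, \pi)$.
At the first visit to each $t \in A$, Adam switches to an optimal strategy in the game defining $D_t$.
Let Eve force a tour of cost at most $\opt$ against him,
and let $t_1,\ldots,t_s$ be the elements of $A$ in order of first visit.
The part of the tour between the first visits to $t_i$ and $t_{i+1}$ costs at least $D_{t_i} - \pi(t_{i+1})$.
So these $s-1$ quantities add up to at most $\opt$.
Moreover $D_{t_s} - \pi(t_1) \leq 2\,\opt$.
Adding the two inequalities gives the claim.
\qed
\end{proof}

\begin{theorem}[Tours]
\label{thm:tours}
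For singleton targets, non-negative edge costs and finite $\opt$,
there is a randomized polynomial-time strategy that always completes a tour,
and whose expected cost is at most $(10\sqrt{k}+1)\,\opt$ against every strategy of Adam.
\end{theorem}

\begin{proof}
Eve plays in phases.
Suppose that $x \geq 1$ targets are fresh, and let $s = \lfloor \sqrt{x-1} \rfloor$.
From a uniformly random ordering of the fresh targets,
she takes disjoint sets $B_1,\ldots,B_s$ of size $s$ and one further target $t$.
For all targets $v$ she computes
$$\pi_0(v) = 0, \qquad \pi_j(v) = D(v,B_j,\pi_{j-1}) \quad \text{for } 1 \leq j \leq s.$$
She goes to $t$, at cost at most $2\,\opt$.
She then plays optimally in these games to reach $B_s, B_{s-1},\ldots,B_1$ in turn.
Whatever Adam does, this costs at most $\pi_s(t)$.

We bound the expectation of $\pi_s(t)$ by backwards analysis~\cite{Sei93}.
Condition on $B_1,\ldots,B_{j-1}$ and on the set $A = B_j \cup \set{t}$.
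Then $\pi_{j-1}$ is fixed, $t$ is uniform in $A$, and $\pi_j(t) = D(t, A \setminus \set{t}, \pi_{j-1})$.
By Lemma~\ref{lem:weighted}, the expectation of $\pi_j(t) - \pi_{j-1}(t)$ is at most $3\,\opt/(s+1)$.
Summing over $j$ shows that the phase has expected cost at most $5\,\opt$, given the play before it.

The phase visits at least $s+1 \geq \sqrt{x}$ fresh targets, so it lowers $\sqrt{x}$ by at least $1/2$.
Hence there are at most $2\sqrt{k}$ phases.
The final return to $v_0$ costs at most $\opt$.
\qed
\end{proof}

\medskip\noindent{\bf Open problems.}
Theorem~\ref{thm:tight} shows that the logarithm is necessary when runs are compared with the width.
It does not show that polynomial-time strategies must lose a logarithm against the optimum:
we only place the best ratio between $9/8$ (unless $\NP = \PSPACE$) and $1 + \ln k$.
We have not determined the complexity of deciding $r(\G) \leq r$ for $2 \leq r \leq 7$.
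The case $r = 2$ is an instance of the question on target sets of size two raised in~\cite{FH10}.
Finally, we do not know whether the ratio in Theorem~\ref{thm:tours} can be made polylogarithmic.

\end{document}
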